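# A SHARP LARGE SIEVE INEQUALITY FOR CARDINAL SPLINES AND BAND-LIMITED FUNCTIONS, WITH APPLICATION TO BASELINE CORRECTION BY QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aim of this paper is to find how crowded with peaks a spectrum may be before quantile regression loses its baseline. Baselines are splines with equally spaced knots, or band-limited functions, on the line or on a circle. Crowding is measured by the largest fraction $\theta$ that the peaks fill in a window of one knot spacing, or one Nyquist interval. We bound the share of the $L^1$ norm of a baseline that the peak region can carry. On the line, and on circles made of an even number of windows, the bound is best possible for every $\theta$ and every degree. For band-limited functions it equals $\sin(\pi\theta/2)$.

In these settings we obtain the exact threshold for recovery by median regression from peaks of arbitrary heights and signs. It is $1/3$ for band-limited functions, where the theorem of Donoho and Logan gives $1/\pi$, and $2\sin(\pi/18)$ for quadratic splines. For nonnegative peaks and every $\theta<1$, unpenalized regression at level $\tau=(1-\theta)/2$ recovers the baseline exactly from noiseless data. On the same circles, its worst-case $L^1$ error under noise of bounded $L^1$ norm is at most twice that of any procedure which is told where the peaks are.

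**Key words:** baseline correction, regression quantiles, large sieve, Logan's phenomenon, Euler splines, breakdown.

## 1 Introduction

The peaks of a time-of-flight mass spectrum stand on a slowly varying background, which has to be removed before their intensities can be compared. Writing $x$ for the mass to charge ratio and absorbing the normalization factor into the signal, the usual model is

$$Y(x)=B(x)+S(x)+\epsilon(x).\tag{1}$$

Here $B$ is the baseline, $S$ is the sum of the peaks and $\epsilon$ is the noise, or what remains of it after denoising. The peaks may be far higher than the baseline, and the set $T$ that they occupy is unknown.

Antoniadis, Lambert-Lacroix, Letué and Bigot [3] proposed to estimate $B$ by spline quantile regression at a small level $\tau$, and argued that this makes peak detection unnecessary. They chose $\tau=0.001$ from experience and noted the lack of a criterion. Their theory concerns convergence to the best fitting quantile curve. It leaves open when that curve is the baseline, how $\tau$ should be chosen, and how much is lost by not locating the peaks.

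All three questions depend on how much of the $L^1$ norm of a baseline can be concentrated on $T$. For band-limited functions, and in terms of the local density of $T$, this is the large sieve problem of Donoho and Logan [6]. We solve it at the Nyquist scale, for band-limited functions and for splines of every degree with equally spaced knots. We work on the line or with periodic boundary conditions. The solution gives the exact breakdown threshold of median regression, and its one-sided form gives a rule for choosing $\tau$.

Section 2 reviews earlier work and states the inequality. Section 3 applies it to baseline correction. Background material and the proofs are collected in the Appendix.

## 2 Concentration of a baseline on the peak region

### 2.1 Logan's phenomenon and the large sieve

Logan [14] discovered that $L^1$ approximation can remove impulsive noise from a band-limited signal exactly. This happens whenever the corrupted set carries less than half of the norm of every nonzero band-limited function (see [7]). The same condition governs the breakdown of $L^1$ regression [8]. Concentration bounds in terms of the total measure of the set are studied in [7, 4] and, for the $L^2$ norm, in [2]. They say little about a long spectrum with many peaks.

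Donoho and Logan [6] replaced the total measure by the largest fraction $\theta$ of a Nyquist interval that the set fills. They proved that the set carries at most a share $\pi\theta/2$ of the norm, so that recovery is exact for $\theta<1/\pi$. Their convolution method has been extended to other spaces by Abreu and Speckbacher [1], and to longer windows and higher dimensions by Husain and Littmann [9]. To our knowledge, the value $1/\pi$ has not been improved.

Bounds from that method are linear in $\theta$, and the one above is void for $\theta\ge 2/\pi$. As noted in [9], for high densities one falls back on estimates of Logvinenko–Sereda type [13], whose constants are too crude to decide whether recovery holds.

### 2.2 Mathematical presentation

Fix $\delta>0$. Let $\Omega$ be either $\mathbb R$ or a circle of length $K\delta$, with $K$ a positive integer. Functions and sets on the circle are identified with periodic ones on the line. We write $\|\cdot\|$ for the norm of $L^1(\Omega)$ and $u_\pm=\max(\pm u,0)$. Integrals without limits are over $\Omega$.

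For $p=0,1,2,\dots$, let $V_p$ be the space of real integrable splines of degree $p$ on $\Omega$ with simple knots spaced $\delta$ apart. Let $V_\infty$ be the space of real integrable functions with angular frequencies in $[-\pi/\delta,\pi/\delta]$. On the circle, these are the trigonometric polynomials of degree at most $K/2$. The *occupancy* of a measurable set $T$ is

$$D(T)=\sup_x\frac{|T\cap[x,x+\delta]|}{\delta}.$$

For $V_\infty$ it is the maximum Nyquist density of [6].

The extremal functions will be the Euler splines and the cosine,

$$E_p(t)=\frac4{\pi^{p+1}}\sum_{j\ge0}\frac{(-1)^{j(p+1)}\cos((2j+1)\pi t)}{(2j+1)^{p+1}},\qquad E_\infty(t)=\cos\pi t .$$

Each is positive on $(-1/2,1/2)$. For $0\le\theta\le1$ define

$$\kappa_p(\theta)=\int_{-\theta/2}^{\theta/2}E_p\Big/\int_{-1/2}^{1/2}E_p .$$

This function increases strictly from $0$ to $1$. Let $\theta_p$ be the solution of $\kappa_p(\theta_p)=1/2$.

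Table 1: Concentration profiles and thresholds.

| $p$ | $\kappa_p(\theta)$ | $\theta_p$ |
|---|---|---|
| 0 | $\theta$ | $1/2$ |
| 1 | $2\theta-\theta^2$ | $1-1/\sqrt2\approx0.2929$ |
| 2 | $(3\theta-\theta^3)/2$ | $2\sin(\pi/18)\approx0.3473$ |
| 3 | $(8\theta-4\theta^3+\theta^4)/5$ | $\approx0.3288$ |
| $\infty$ | $\sin(\pi\theta/2)$ | $1/3$ |

**Theorem 2.1** *Let $p\in\{0,1,\dots,\infty\}$, $0\le\theta\le1$ and $D(T)\le\theta$. Then every $v\in V_p$ satisfies*

$$\int_T v_+\le\frac{\kappa_p(\theta)}2\,\|v\|+\frac\theta2\int v\tag{2}$$

*and*

$$\int_T|v|\le\kappa_p(\theta)\,\|v\| .\tag{3}$$

*If $\Omega=\mathbb R$ or $K$ is even, then $\kappa_p(\theta)$ cannot be replaced by a smaller constant in either inequality.*

The examples showing sharpness are elementary. The content of the theorem is that no irregular set does better than a periodic one. The proof treats the maximal concentration as a function of $\theta$. In a discretized problem, two adjacent translates of a set can be recombined into two weights, one of slightly higher and one of slightly lower occupancy. This bounds the second derivative in $\theta$ of the concentration of $v$ by the concentration of $-v''$, and the bound can be iterated.

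**Remark 2.1** *For functions with frequencies in $[-\sigma,\sigma]$ and any window $\delta<2\pi/\sigma$, the proof gives (2) and (3) with the constant $\sin(\theta\sigma\delta/2)/\sin(\sigma\delta/2)$. The constant of [6, Theorem 7] is the tangent to this curve at $\theta=0$. We claim sharpness only for $\sigma\delta=\pi$. Inequality (3) extends to complex $v$: apply it to $\mathrm{Re}(e^{i\omega}v)$ and average over $\omega$.*

## 3 Baseline correction by quantile regression

We return to (1), with $B$, $S$ and $\epsilon$ integrable and $S=0$ outside $T$. Let $\rho_\tau(u)=\tau u+u_-$, $0<\tau<1$, be the check function of Koenker and Bassett [10]. We denote by $\hat B$ any minimizer over $b\in V_p$ of

$$\int\rho_\tau(Y-b)+\lambda J(b).\tag{4}$$

Here $\lambda\ge0$ and $J$ is any nonnegative penalty, such as the $\ell_1$ penalty on spline coefficients used in [3]. Our error bounds have the form

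$$\|\hat B-b\|\le\frac{\|\epsilon\|+\|B-b\|+\lambda J(b)}{\gamma}\qquad\text{for all } b\in V_p,\tag{5}$$

where $\gamma>0$ does not depend on the heights or the number of the peaks. When $B\in V_p$, $\epsilon=0$ and $\lambda=0$, inequality (5) gives $\hat B=B$. We call this *exact recovery*.

### 3.1 Peaks of both signs

The difference between the mean spectra of two groups has peaks of both signs, standing on a difference of baselines. The natural fit is then the median.

**Theorem 3.1** *Let $\tau=1/2$ and $p\in\{0,1,\dots,\infty\}$.*

*(i) If $D(T)\le\theta<\theta_p$, then (5) holds with $\gamma=\frac12-\kappa_p(\theta)$.*

*(ii) Suppose that $\Omega=\mathbb R$ or $K$ is even, that $\lambda=0$, and that $\theta_p<\theta\le1$. There is a set $T$ with $D(T)\le\theta$ such that, with $B=\epsilon=0$, peaks supported in $T$ make $\|\hat B\|$ arbitrarily large.*

In particular, the critical Nyquist density for Logan's phenomenon on the line is exactly $1/3$.

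### 3.2 Positive peaks and the choice of the quantile level

In a single spectrum the peaks are nonnegative, and (2) allows a much higher occupancy. Put

$$\tau_p(\theta)=1-\frac{\theta+\kappa_p(\theta)}2 .$$

Note that $\tau_p(\theta)>(1-\theta)/2$ for $\theta<1$.

**Theorem 3.2** *Let $p\in\{0,1,\dots,\infty\}$, $S\ge0$ and $D(T)\le\theta<1$. If $0<\tau<\tau_p(\theta)$, then (5) holds with*

$$\gamma=\min\Big\{\tau\,\frac{1-\kappa_p(\theta)}{1-\theta},\ \tau_p(\theta)-\tau\Big\}.$$

*In particular, if $\tau=(1-\theta)/2$, $\lambda=0$ and $B\in V_p$, then*

$$\|\hat B-B\|\le\frac{2\,\|\epsilon\|}{1-\kappa_p(\theta)} .\tag{6}$$

The rule is therefore to take $\tau$ equal to half of the guaranteed peak-free fraction. The next result shows that little can be gained by any other method.

**Proposition 3.3** *Let $\Omega$ be a circle with $K$ even, and let $0\le\theta<1$. Consider model (1) with $B\in V_p$ and $S\ge0$.*

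*(i) There is a set $T$ with $D(T)=\theta$ with the following property. For every $\eta>0$, any procedure, even one that knows $T$, has an $L^1$ error of at least $\eta/(1-\kappa_p(\theta))$ for some $B$, $S$ and $\epsilon$ with $\|\epsilon\|\le\eta$.*

*(ii) If $\tau>1-\theta$ and $\lambda=0$, peaks supported in this set make $\|\hat B-B\|$ arbitrarily large, even when $\epsilon=0$.*

*(iii) If occupancy is measured in windows of any fixed length greater than $\delta$, there is an occupancy below $1$ at which noiseless data do not determine $B$.*

By (6) and (i), perfect peak detection would reduce the worst-case error over sets of occupancy at most $\theta$ by no more than a factor of two. This gives a precise form to the claim of [3] that the peaks need not be detected.

### 3.3 Application and illustrations

Consider periodic quadratic splines, the degree used in [3], and take $\lambda=0$. With $\tau=0.001$, recovery is exact whenever nonnegative peaks fill at most $99.8\%$ of every window of one knot spacing. For $K$ even it can fail once they fill more than $99.9\%$.

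So small a level is costly in the presence of noise. Let $B=S=0$ and $\epsilon=-\mathbf 1_U$, where $U$ is $\delta$-periodic with occupancy $\tau$. For $v\in V_p$ the sum $\sum_{j=0}^{K-1}v(x+j\delta)$ is constant, so $\int_Uv=\tau\int v$. Passing from $b=-1$ to $b=-1+v$ therefore changes (4) by at least $\int_Uv_+-\tau\int v\ge0$. Hence $-1$ is a minimizer, and its error is $\|\epsilon\|/\tau=1000\|\epsilon\|$.

By comparison, the factor in (6) is $4/\{(1-\theta)^2(2+\theta)\}$. It equals $6.4$ for $\theta=0.5$, where $\tau=0.25$. It is below $36$ for $\theta=0.8$, where $\tau=0.1$.

**Remark 3.1** *In practice the integral in (4) is a Riemann sum over a regular grid of step $h$. For $p\ge1$, the bounds (5) then remain valid with $\gamma$ replaced by $\gamma-c_ph/(2\delta)$, if this is positive, and with Riemann sums for the two norms on the right. Here $T$ is the union of the grid cells centred at the points where $S\ne0$. The constant $c_p$ is given in the Appendix, and $c_2=3$, $c_\infty=\pi$.*

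Two questions remain open. We do not treat unequally spaced knots or intervals with free ends. Also, for positive peaks, the largest level that guarantees exact recovery is only located between $\tau_p(\theta)$ and $1-\theta$.

## Mathematical appendix

By scaling and translation we take $\delta=1$ and let the knots of $V_p$ be those of $E_p$.

### A.1 Euler splines and inequalities for derivatives

For finite $p$, the function $E_p$ is an even spline of degree $p$ with $E_p(t+1)=-E_p(t)$ and $|E_p^{(p)}|=1$ off the knots. It satisfies $E_{p+1}'(t)=-E_p(t-\frac12)$ and $E_{p+2}''=-E_p$. Put

$$F_p(\theta)=\int_{-\theta/2}^{\theta/2}E_p,\qquad a_p=F_p(1)=2E_{p+1}(0),$$

so that $\kappa_p=F_p/a_p$. For bounded measurable functions on $[0,1]$ define the positive operator

$$\mathcal Gu(x)=\frac14\int_0^1g(x,y)u(y)\,dy,\qquad g(x,y)=\min(x,y)\,(1-\max(x,y)).$$

Thus $\mathcal Gu$ vanishes at $0$ and $1$, and $(\mathcal Gu)''=-u/4$. Write $\iota(x)=x$. Since $F_1''=-1/2$ and $F_q''=-F_{q-2}/4$ for $q\ge2$, we have

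$$F_0=a_0\iota,\qquad F_1=a_1\iota+2\,\mathcal G1,\qquad F_q=a_q\iota+\mathcal GF_{q-2}\quad(q\ge2).\tag{7}$$

Let $Q_p$ be the centred cardinal B-spline of degree $p$. We use three classical results.

* **Bernstein's inequality** [5, Chapter 11]. If $v\in L^1(\Omega)$ has frequencies in $[-\sigma,\sigma]$, then $\|v'\|\le\sigma\|v\|$.
* **Kolmogorov's inequality** [11]. Suppose that $\sup_{\mathbb R}|u|\le CE_r(0)$ and that $u^{(r-1)}$ is Lipschitz with constant $C$. Then $\sup|u^{(j)}|\le CE_{r-j}(0)$ for $0<j<r$.
* **Zeros of the Euler–Frobenius polynomials** [15]. The Laurent polynomial $\Pi(z)=\sum_jQ_{p+1}(j)z^j$ factors as $C\prod_i(1+r_iz)(1+r_i/z)$, with $C>0$ and $0<r_i<1$.

The next lemma is a known inequality, due to Subbotin in the periodic case (see [12]). We include a proof that covers both choices of $\Omega$.

**Lemma A.1** *Let $p<\infty$, $v\in V_p$ and $M=\|v\|/a_p$. The absolute jumps of $v^{(p)}$ sum to at most $2M$, and $\|v^{(j)}\|\le a_{p-j}M$ for $0\le j\le p$.*

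*Proof.* Write $v=\sum_k\beta_kQ_p(\cdot-k)$, where $\beta$ is summable or $K$-periodic. Let $|\cdot|_1$ be the $\ell_1$ norm over $\mathbb Z$ or over a period. The sequence

$$d_j=\int_{j-1/2}^{j+1/2}v=\sum_k\beta_kQ_{p+1}(j-k)$$

satisfies $|d|_1\le\|v\|$. The triangle inequality, applied to each factor of $\Pi$, gives

$$|d|_1\ge C\prod_i(1-r_i)^2\,|\beta|_1=\Pi(-1)|\beta|_1 .$$

The spline $\sum_k(-1)^kQ_p(\cdot-k)$ is antiperiodic and its $p$th derivative has modulus $2^p$, so it equals $\pm2^pE_p$. Integrating over $[-\frac12,\frac12]$ shows that the sign is $+$ and that $\Pi(-1)=2^pa_p$. The jumps of $v^{(p)}$ are the differences of order $p+1$ of $\beta$. Their absolute sum is therefore at most $2^{p+1}|\beta|_1\le2M$.

For $1\le j\le p$ we follow Stein [16] and set $u(x)=\int v(x+t)\,\mathrm{sgn}\,v^{(j)}(t)\,dt$. Then $|u|\le\|v\|=2ME_{p+1}(0)$, and $u^{(p)}$ is Lipschitz with constant $2M$. Kolmogorov's inequality gives $\|v^{(j)}\|=u^{(j)}(0)\le2ME_{p+1-j}(0)=a_{p-j}M$. ∎

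### A.2 Proofs and notes

#### A splitting lemma

Fix an integer $L\ge2$. Call a sequence $\varphi:\mathbb Z\to[0,1]$ *$k$-sparse* if any $L$ consecutive terms have sum at most $k$.

**Lemma A.2** *Let $1\le k\le L-1$ and let $\varphi$ be $k$-sparse. There are a $(k+1)$-sparse sequence $\varphi^+$ and a $(k-1)$-sparse sequence $\varphi^-$ such that*

$$\varphi(i)+\varphi(i+1)=\varphi^+(i)+\varphi^-(i)\qquad\text{for all }i.$$

*If $\varphi$ is periodic, they can be chosen with the same period.*

*Proof.* Put $\psi(i)=\varphi(i)+\varphi(i+1)$ and $n(i)=\sum_{j=i}^{i+L-1}\varphi(j)$. Define

$$c(i)=\min\{\psi(i),2-\psi(i)\},\qquad s(i)=2k-n(i)-n(i+1)=2k-\sum_{j=i}^{i+L-1}\psi(j).$$

Since $0\le\varphi\le1$ and $n\le k$,

$$c(i)\ge|\varphi(i+1)-\varphi(i)|,\qquad s(i)\ge|n(i+1)-n(i)|=|\varphi(i+L)-\varphi(i)|.\tag{8}$$

It suffices to find $u:\mathbb Z\to\mathbb R$ with

$$|u(i+1)-u(i)|\le c(i),\qquad|u(i+L)-u(i)-2|\le s(i).\tag{9}$$

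Indeed, the sequences $\varphi^\pm(i)=\frac12\{\psi(i)\pm(u(i+1)-u(i))\}$ then take values in $[0,1]$. Their sums over $L$ consecutive terms are $\frac12\{2k-s(i)\pm(u(i+L)-u(i))\}\le k\pm1$.

We solve (9) by the standard shortest path method. Form a graph on $\mathbb Z$ with *short* edges $\{i,i+1\}$ of capacity $c(i)$ and *long* edges $\{i,i+L\}$ of capacity $s(i)$. Crossing a short edge costs $c(i)$ in either direction. Crossing a long edge costs $s(i)+2$ upwards and $s(i)-2$ downwards. If no closed walk has negative cost, the infimum $u(i)$ of the costs of walks from $0$ to $i$ is finite and satisfies (9).

A closed walk decomposes into simple cycles and return trips along single edges, and the latter have nonnegative cost. Consider then an oriented simple cycle. Give each of its edges $e$ the sign $\xi_e=1$ if it is crossed upwards and $\xi_e=-1$ otherwise. As the cycle is closed, there is an integer $w$ with

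$$\sum_{\rm long}\xi_e=-w,\qquad\sum_{\rm short}\xi_e=wL .$$

The cost of the cycle is its total capacity minus $2w$.

Draw the graph on the cylinder $(\mathbb R/L\mathbb Z)\times\mathbb R$, with the short edges along the helix $t\mapsto(t\bmod L,\,t)$ and the long edges vertical. Edges meet only at vertices. The cycle is thus a simple closed curve winding $w$ times around the cylinder, which forces $|w|\le1$. It remains to show that the total capacity is at least $2$ when $w=1$.

Let $\Psi(i+1)-\Psi(i)=\psi(i)$. The upward increment of $\Psi$ is $\psi(e)$ on a short edge and $2k-s(e)$ on a long edge. The increments around the cycle sum to zero, whence

$$\sum_{\rm short}\xi_e\psi(e)-\sum_{\rm long}\xi_es(e)=2k,\qquad\sum_{\rm short}\xi_e(2-\psi(e))+\sum_{\rm long}\xi_es(e)=2(L-k).$$

There are three cases.

1. If $\psi\le1$ on all short edges of the cycle, the first identity shows that the capacity is at least $2k\ge2$.
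2. If $\psi\ge1$ on all of them, the second identity shows that it is at least $2(L-k)\ge2$.
3. Otherwise the cycle has short edges $e$ and $e'$ with $\psi(e)<1<\psi(e')$. Let $x,y$ be the values of $\varphi$ at the start and end of $e$, and $x',y'$ those for $e'$. By (8), the path from $e$ to $e'$ has capacity at least $x'-y$, and the path from $e'$ back to $e$ has capacity at least $y'-x$. The total is at least
$$(x+y)+(x'-y)+(2-x'-y')+(y'-x)=2 .$$

Hence (9) has a solution.

Finally, suppose that $\varphi$ has period $P$. Average the translates of $(\varphi^+,\varphi^-)$ by $P,2P,\dots,mP$, and take a pointwise convergent subsequence as $m\to\infty$. The limit has period $P$ and satisfies all the constraints. ∎

#### A comparison inequality

Let $\Phi_\theta$ be the set of measurable $\varphi:\Omega\to[0,1]$ with $\int_x^{x+1}\varphi\le\theta$ for all $x$. For real $f\in L^1(\Omega)$ put

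$$G_f(\theta)=\sup_{\varphi\in\Phi_\theta}\int\varphi f,\qquad0\le\theta\le1 .$$

This function is nondecreasing, lies between $0$ and $\int f_+$, and is unchanged when $f$ is translated. Moreover $|G_f-G_{\tilde f}|\le\|f-\tilde f\|$.

**Proposition A.3** *If $f$ and its weak derivatives $f'$ and $f''$ are integrable, then*

$$G_f\le\Big(\int f_+\Big)\iota+\mathcal G\,G_{-f''}\quad\text{on }[0,1].\tag{10}$$

*If $f''$ is only a finite measure, (10) holds with $G_{-f''}$ replaced by the mass of the positive part of $-f''$.*

*Proof.* Let $h=1/L$. For $k=0,\dots,L$, consider the step functions on $\Omega$ which are constant on the cells of some translate of the grid $h\mathbb Z$ and whose values form a $k$-sparse sequence. They belong to $\Phi_{kh}$, because $\int_x^{x+1}\varphi$ is linear in $x$ between grid points. Let $H_k$ be the supremum of $\int\varphi f$ over these functions. Then $H_0=0$ and $H_L\le\int f_+$.

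Take such a $\varphi$ with $1\le k\le L-1$. The function $\varphi(\cdot-h/2)+\varphi(\cdot+h/2)$ is a step function on a shifted grid, and its values are the sums of adjacent values of $\varphi$. Lemma A.2 gives

$$\int\varphi\,\{f(\cdot+h/2)+f(\cdot-h/2)\}\le H_{k+1}+H_{k-1}.$$

On the other hand,

$$2f-f(\cdot+h/2)-f(\cdot-h/2)=\int_{-h/2}^{h/2}\Big(\frac h2-|t|\Big)(-f'')(\cdot+t)\,dt .$$

The integral of this function against $\varphi$ is at most $\frac{h^2}4G_{-f''}(kh)$. Adding the two bounds and taking the supremum over $\varphi$, we obtain

$$2H_k-H_{k+1}-H_{k-1}\le\frac{h^2}4\,G_{-f''}(kh).$$

The Green function of the second difference on $\{0,\dots,L\}$ is $Lg(kh,jh)\ge0$. Therefore

$$H_k\le kh\int f_++\frac h4\sum_{j=1}^{L-1}g(kh,jh)\,G_{-f''}(jh).\tag{11}$$

Now let $\varphi\in\Phi_\theta$ and $k=\lceil\theta L\rceil$. Let $\varphi_h$ and $f_h$ be the step functions obtained by averaging over the cells of $h\mathbb Z$. The values of $\varphi_h$ are $k$-sparse, and $\int\varphi f_h=\int\varphi_hf$. Hence $G_f(\theta)\le H_k+\|f-f_h\|$.

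Let $L\to\infty$. Then $\|f-f_h\|\to0$. The last term of (11) tends to $\mathcal GG_{-f''}(\theta)$, because $g$ is continuous and $G_{-f''}$ is bounded and monotone. This proves (10).

If $f''$ is a measure, apply (10) to the convolution of $f$ with a smooth compactly supported probability density. Convolution does not increase the mass of a positive part. Then let the density tend to the Dirac mass. ∎

Iterating (10) produces the functions $\mathcal G^m\iota$. Up to constant factors, these are the classical Lidstone polynomials [17].

#### Proof of Theorem 2.1

The indicator of $T\cap\{v>0\}$ lies in $\Phi_\theta$, and $\int v_+=\frac12(\|v\|+\int v)$. So (2) follows from

$$G_v\le\Big(\int v_+\Big)\iota+\frac{\|v\|}2\,(\kappa_p-\iota).\tag{12}$$

Adding (2) for $v$ and for $-v$ then gives (3). In proving (12) we use the fact that a derivative has total integral zero. Its positive part thus carries exactly half of its norm, and the same holds when the derivative is a finite measure.

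*Splines.* Let $M=\|v\|/a_p$. For $0\le m\le p/2$ put $w_m=(-1)^mv^{(2m)}$, a spline of degree $q=p-2m$. We show by downward induction on $m$ that

$$G_{w_m}\le\Big(\int (w_m)_+\Big)\iota+\frac M2\,(F_q-a_q\iota).\tag{13}$$

If $q=0$, then $w_m$ is constant on each knot interval, and any $\varphi\in\Phi_\theta$ has integral at most $\theta$ there. This gives (13).

If $q=1$, Lemma A.1 shows that the positive part of the measure $-w_m''$ has mass at most $M$. Proposition A.3 and (7) give (13).

If $q\ge2$, Lemma A.1 gives $\int(w_{m+1})_+\le Ma_{q-2}/2$. The induction hypothesis then yields $G_{w_{m+1}}\le\frac M2F_{q-2}$. Since $w_{m+1}=-w_m''$, Proposition A.3 and (7) again give (13).

For $m=0$, inequality (13) is (12).

*Band-limited functions.* Let $v$ have frequencies in $[-\sigma,\sigma]$ with $0<\sigma<2\pi$. Iterating (10) and using Bernstein's inequality, we get for every $r\ge1$

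$$G_v\le\Big(\int v_+\Big)\iota+\frac{\|v\|}2\sum_{m=1}^{r-1}(\sigma^2\mathcal G)^m\iota+\|v\|\,(\sigma^2\mathcal G)^r1 .$$

We have $\mathcal G1(x)=x(1-x)/8\le\sin\pi x$, and $\sin\pi x$ is an eigenfunction of $\mathcal G$ with eigenvalue $(2\pi)^{-2}$. The last term therefore tends to zero as $r\to\infty$.

The function $\kappa(x)=\sin(\sigma x/2)/\sin(\sigma/2)$ is nonnegative on $[0,1]$ and satisfies $\kappa=\iota+\sigma^2\mathcal G\kappa$. Hence $\sum_{m=1}^{r-1}(\sigma^2\mathcal G)^m\iota\le\kappa-\iota$. This proves (12) with $\kappa$ in place of $\kappa_p$. Taking $\sigma=\pi$ gives the case $p=\infty$, and general $\sigma$ gives Remark 2.1.

*Sharpness.* A smaller constant in (2) would give a smaller one in (3), so it is enough to treat (3). Let $T_\theta=\mathbb Z+[-\theta/2,\theta/2]$, which has occupancy $\theta$. On a circle with $K$ even, $v=E_p$ and $T=T_\theta$ give equality.

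On the line with $p<\infty$, take $T=T_\theta$ and $v=\sum_{|k|\le n}(-1)^kQ_p(\cdot-k)$. This function is bounded by $1$, equals $2^pE_p$ for $|t|\le n-p-1$, and vanishes for $|t|\ge n+p+1$. So $\int_T|v|/\|v\|\to\kappa_p(\theta)$ as $n\to\infty$.

On the line with $p=\infty$, let $1<\ell<2$. Take a nonzero integrable $W\ge0$ with frequencies in $[-\pi+\pi/\ell,\pi-\pi/\ell]$, for instance a Fejér kernel. Put $v(t)=W(t)\cos(\pi t/\ell)$ and $T=\ell\mathbb Z+[-\theta/2,\theta/2]$. Then $v\in V_\infty$ and $D(T)\le\theta$. By Poisson summation $\sum_jW(t+j\ell)$ is constant, so $\int_T|v|/\|v\|=\sin(\pi\theta/(2\ell))$. Let $\ell$ decrease to $1$. ∎

#### Proof of Theorem 3.1

Fix $b\in V_p$ and put $r=Y-b$ and $v=\hat B-b$. Since $\hat B$ minimizes (4) and $J\ge0$,

$$\int\{\rho_\tau(r-v)-\rho_\tau(r)\}\le\lambda J(b).\tag{14}$$

For $\tau=1/2$ the integrand is at least $-|v|/2$ on $T$, and at least $|v|/2-|r|$ off $T$. Off $T$ we have $r=B-b+\epsilon$. Thus

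$$\frac12\|v\|-\int_T|v|\le\|\epsilon\|+\|B-b\|+\lambda J(b),\tag{15}$$

and (3) gives (i).

For (ii), note that $\kappa_p(\theta)>1/2$. By the sharpness of (3) there are $v\in V_p$ and $T$ with $D(T)\le\theta$ and $\int_T|v|>\int_{T^c}|v|$. Take $Y=S=Av\mathbf 1_T$ with $A>0$. Any minimizer satisfies $\|Y-\hat B\|\le\|Y-Av\|$, so

$$\|\hat B\|\ge\|Y\|-\|Y-Av\|=A\Big(\int_T|v|-\int_{T^c}|v|\Big).$$

The right side is unbounded in $A$. ∎

#### Proof of Theorem 3.2

With $r$ and $v$ as in (14), the integrand there equals $-\tau v+(v-r)_+-r_-$. It is at least $-\tau v-r_-$ on $T$, and at least $-\tau v+v_+-|r|$ off $T$. Since $S\ge0$, we have $r_-\le|B-b+\epsilon|$ on $T$. Hence

$$R(v):=\int_{T^c}v_+-\tau\int v\le\|\epsilon\|+\|B-b\|+\lambda J(b).\tag{16}$$

Write $\kappa=\kappa_p(\theta)$. Subtracting (2) from $\int v_+=\frac12(\|v\|+\int v)$ gives

$$\int_{T^c}v_+\ge\frac{1-\kappa}2\,\|v\|+\frac{1-\theta}2\int v .\tag{17}$$

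If $\tau\le(1-\theta)/2$, multiply (17) by $2\tau/(1-\theta)\le1$. As its left side is nonnegative, we obtain

$$R(v)\ge\tau\,\frac{1-\kappa}{1-\theta}\,\|v\|.$$

If $\tau\ge(1-\theta)/2$, then (17) and $\int v\le\|v\|$ give $R(v)\ge(\tau_p(\theta)-\tau)\|v\|$.

In both cases $R(v)\ge\gamma\|v\|$, which proves (5). For $\tau=(1-\theta)/2$ we have $\gamma=(1-\kappa)/2$, and $b=B$ gives (6). ∎

#### Proof of Proposition 3.3

(i) Take $T=T_\theta$, and let $v$ be the positive multiple of $E_p$ with $\int_{T^c}|v|=\eta$. Then $\|v\|=\eta/(1-\kappa_p(\theta))$. The data $Y=|v|\mathbf 1_T$ have the two admissible decompositions

$$B=\pm v,\qquad S=(|v|\mp v)\mathbf 1_T,\qquad\epsilon=\mp v\mathbf 1_{T^c}.$$

Any estimate is at distance at least $\|v\|$ from one of the two baselines.

(ii) Take $B=0$ and $Y=S=A\mathbf 1_{T_\theta}$ with $A>0$. The criterion equals $\tau\theta AK$ at $b=0$ and $(1-\tau)(1-\theta)AK$ at $b=A$. Since $\rho_\tau$ is $1$-Lipschitz, every minimizer satisfies $\|\hat B\|\ge(\tau+\theta-1)AK$.

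(iii) The data $Y=(E_p)_+$ can be written as $0+(E_p)_+$ and as $E_p+(E_p)_-$. In both cases the peak region consists of unit intervals separated by unit gaps. Every window of length $\ell>1$ contains a peak-free part of measure at least $\min(\ell-1,1)$. ∎

#### Note on Remark 3.1

For $p\ge1$ we have $\|v'\|\le c_p\|v\|$ on $V_p$, with $c_p=a_{p-1}/a_p$ by Lemma A.1 and $c_\infty=\pi$ by Bernstein's inequality. Let $v^h$ be the step function equal on each grid cell to the value of $v$ at its centre. Then $\|v-v^h\|\le\frac h2\|v'\|$.

For the discrete criterion, the arguments above give (15) and (16) with $v^h$ in place of $v$ and with Riemann sums on the right. The left sides of (15) and (16) are $1$-Lipschitz functionals on $L^1(\Omega)$. At $v^h$ they are therefore at least $(\gamma-c_ph/2)\|v\|$, which proves the remark. ∎
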